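# Proactive Spectrum Sharing: The Exact Price of Being a Good Citizen

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary network that learns of its requests in advance can pace their service to leave room for urgent secondary traffic. El Gamal, Tadrous and Eryilmaz demonstrated this **good citizen** phenomenon for two particular policies. We determine its limit over all causal policies. The traffic consists of many independent copies of a stationary flow with bounded look-ahead and finite exponential moments, and the primary may have any information about the secondary. We give an exact formula for the capacity threshold at which a pair of outage exponents becomes achievable. For independent Poisson traffic, a primary that cannot see the current secondary load, and large look-ahead $T$, we find up to constant factors how much diversity the secondary loses relative to sharing with a constant-rate primary. The loss is the sum of two terms, one exponentially small in $T$ and one in the diversity that the primary gives up. We also find the smallest **effective bandwidth** of a causal schedule that meets every deadline, in the limit of many flows. For i.i.d. batches with look-ahead $T$ and effective bandwidth $\alpha_0$, it is
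$$\sup_{n>T}\ \frac1n\sum_{k=T+1}^{n}\alpha_0(\theta/k).$$
This quantity determines the capacity needed by many large, independent, identical networks that share a band without exchanging traffic information.

## I. Sharing Spectrum with a Predictive Network

Prediction lets a network choose when to transmit. A network that owns its band should transmit as early as it can. In a shared band, early service collides with the traffic of others, while late service risks a backlog that must be cleared in a hurry. The spectral value of prediction then depends on how well this conflict can be resolved. Three observations motivate our study.

- **The good citizen problem has been studied one policy at a time.** El Gamal, Tadrous and Eryilmaz [1] proposed a fixed reservation (SP2) and a rule that serves a fraction $f$ of the non-urgent backlog (SP3). Their simulations show a large secondary gain at a small primary cost, and they left the diversity gains of SP3 open. The sequel [2] bounds these gains from below, treating the secondary for $T=1$ and $f=1/2$. Neither paper identifies the best tradeoff.

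- **Classical large deviations take the service rule as given.** Many-sources asymptotics [3], [4] evaluate a queue with a fixed service rate, and effective bandwidths [5] evaluate a given stream. Related work on smoothing analyzes a particular shaper [6], optimizes under deterministic guarantees [7], or minimizes variance over per-job rules [8]. Here the stream itself must be designed causally, with its tail as the objective.

- **The primary must act before it knows how a burst will end.** It should speed up only when the traffic it has seen is unlikely enough to excuse a collision. A matching converse must therefore follow several possible futures of the same past.

Our objective is to solve the problem over all policies. Theorem 1 gives the capacity threshold for general stationary traffic. Theorem 4 shows that, for Poisson traffic with long look-ahead, a predictive primary can be almost as harmless as a constant-rate source. Theorem 5 gives the full diversity region in the polynomial scaling of [1]. Theorem 6 gives the effective bandwidth of predictable traffic. To our knowledge these characterizations are new.

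Several ingredients are borrowed. Lemma 2 is a form of the interval test for earliest deadline first (EDF) scheduling [9]. Choosing a speed by maximizing over intervals is familiar from online speed scaling [10]. The recursion in Lemma 3 is the one behind consumption with exponential utility [11], and Lee and Jindal [12] use a version of it for one packet on a fading channel. Our contribution is to match a branching change of measure with a policy built from its dual variables.

Section II describes the model and Section III proves the general theorem. Section IV treats Poisson users, Section V treats many networks, and Section VI concludes.

## II. System Model

A **flow** is a probability space $(\Omega,\mathcal G,P)$ with an invertible measure-preserving time shift. It carries the following objects, each of which the shift moves from slot $t$ to slot $t+1$.

- $Q_t(k)\ge0$, for $0\le k\le T$, is the primary work announced in slot $t$ with deadline $t+k$. We write $Q_t=\sum_kQ_t(k)$.
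- $B_t\ge0$ is the secondary work, which arrives and is due in slot $t$.
- $\mathcal F_t\subseteq\mathcal G$ is what the primary knows when it acts in slot $t$. These $\sigma$-fields increase with $t$, and $Q_t(k)$ is $\mathcal F_t$-measurable.

We assume that $Ee^{\theta(Q_0+B_0)}<\infty$ for all $\theta$. Arbitrary dependence across time and between the two users is allowed. The field $\mathcal F_t$ may contain forecasts and exact, noisy or delayed observations of the secondary. The error model of [1] is included: a missed request has $k=0$, and a false prediction counts as work.

The network carries $N$ independent copies of the flow and has capacity $C=Nc$ per slot. A bar denotes a sum over the copies. Work is divisible. A **policy** starts empty in slot 1. In slot $t$ it serves an amount $S_t\le C$ of announced, unexpired primary work, using $\mathcal F_t^{\otimes N}$ and independent randomness. It may depend on the traffic statistics.

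A primary outage occurs in slot $t$ if work with deadline $t$ expires unfinished. A secondary outage occurs if $S_t+\bar B_t>C$. Let $P^p$ and $P^s$ be the upper limits of the time-averaged probabilities of these events. A pair of **diversity gains** $d^p,d^s>0$ is **achievable** if some sequence of policies satisfies
$$\liminf_{N\to\infty}\frac{-\log P^p}{N}\ge d^p,\qquad \liminf_{N\to\infty}\frac{-\log P^s}{N}\ge d^s .$$

A *window* is a set of consecutive positive slots. Objects defined for $\{1,\dots,n\}$ are moved to other windows by the shift. Let
$$A_n=\sum_{t=1}^n\ \sum_{k\le\min(T,\,n-t)}Q_t(k),\qquad W=\sum_{t=1-T}^{0}Q_t .$$
Thus $A_n$ is the work both announced and due in the window, and $W$ bounds the backlog entering it.

For a law $\nu$ on $\mathcal G$, let $D(\nu)$ be its relative entropy with respect to $P$. Let $D_t(\nu)$ be that of the restrictions to $\mathcal F_t$. All laws below have $D(\nu)<\infty$. We use three standard facts.

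First, the entropy inequality [13] states that
$$E_\nu f\le D(\nu)+\log Ee^{f}, \tag{1}$$
and $D_t$ may replace $D$ if $f$ is $\mathcal F_t$-measurable.

Second, the law of large numbers for $\log(d\nu/dP)$ gives, for each $\eta>0$,
$$P^{\otimes N}(\mathcal E)\ge e^{-N(D(\nu)+\eta)}\big(\nu^{\otimes N}(\mathcal E)-o(1)\big). \tag{2}$$
This holds uniformly over events $\mathcal E$, which may involve independent randomness.

Third, we use Lagrange duality [14, Sec. 8.6]. Maximize a concave function on a convex set under finitely many real-valued convex inequality constraints. If the value is finite and some point is strictly feasible, the value equals the minimum, over nonnegative multipliers, of the supremum of the Lagrangian.

## III. The Prediction Diversity Region

For $n\ge1$ and $0\le m\le n$, define
$$V_{n,m}=\sup\Big\{E_\nu A_n+\sum_{t=1}^mE_{\nu_t}B_t\Big\}, \tag{3}$$
where the supremum is over laws $\nu,\nu_1,\dots,\nu_m$ satisfying
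$$D(\nu)\le d^p,\qquad D(\nu_t)\le d^s,\qquad \nu_t=\nu\ \text{ on }\mathcal F_t . \tag{4}$$
The law $\nu$ describes a primary burst. The law $\nu_t$ is a **branch** that the scheduler cannot distinguish from $\nu$ in slot $t$, and along which the secondary load is high. Let $\beta=\sup\{E_\nu B_1:D(\nu)\le d^s\}$ and
$$c^*(d^p,d^s)=\max\Big\{\beta,\ \sup_{n,m}\frac{V_{n,m}}n\Big\}.$$
This number is finite by (1).

**Theorem 1.** *In the model of Section II, let $d^p,d^s>0$.*

*(a) If $c>c^*(d^p,d^s)$, there are policies whose primary and secondary outage probabilities in every slot are at most $M_0e^{-Nd^p}$ and $M_0e^{-Nd^s}$, with $M_0$ independent of $N$.*

*(b) If $c<c^*(d^p,d^s)$, the pair $(d^p,d^s)$ is not achievable.*

The proof needs two lemmas. Given an integer $n_0$, put $X_n=A_n$ for $n<n_0$, and $X_{n_0}=A_{n_0}+W$.

**Lemma 2.** *Suppose that each slot $u$ offers a speed $U_u\ge0$, which is applied to pending primary work in EDF order. If $\sum_uU_u\ge\bar X_n$ on every window that ends at $t$ and has length $n\le n_0$, there is no primary outage in slot $t$.*

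**Proof.** Suppose there is an outage. Call a slot *full* if its entire speed is spent on work with deadline at most $t$. Slot $t$ is full. Take the longest window of full slots that ends at $t$ and has length $n\le n_0$.

If $n<n_0$, the preceding slot either does not exist or is not full, so no work with deadline at most $t$ enters the window. If $n=n_0$, at most $\bar W$ enters. In both cases the work served in the window, plus the work that expires at $t$, is at most $\bar X_n$. Hence $\sum_uU_u<\bar X_n$, a contradiction. ∎

**Lemma 3.** *Let $X\ge0$ be $\mathcal F_n$-measurable with all exponential moments finite. Let $w_1,\dots,w_n\ge0$ with $w_n>0$, and put $R_t=w_t+\dots+w_n$. Define*
$$Z_n=X,\qquad Z_{t-1}=R_t\log E\big[e^{Z_t/R_t}\mid\mathcal F_{t-1}\big],$$
*with an unconditional expectation when $t=1$. Let $L_t=\exp\sum_{u\le t}(Z_u-Z_{u-1})/R_u$. Then $(L_t)_{1\le t\le n}$ is a positive martingale with mean one, and*
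$$X=Z_0+\sum_{t=1}^nw_t\log L_t,\qquad Z_0=\max_\nu\Big\{E_\nu X-\sum_{t=1}^nw_tD_t(\nu)\Big\}. \tag{5}$$

**Proof.** Each $Z_t$ is nonnegative and, by the conditional Jensen inequality, has all exponential moments. The recursion gives $EL_1=1$ and $E[L_t/L_{t-1}\mid\mathcal F_{t-1}]=1$ for $t\ge2$. Exchanging the order of summation gives
$$\sum_tw_t\log L_t=\sum_u(Z_u-Z_{u-1})=X-Z_0 .$$
By (1), $E_\nu\log L_t\le D_t(\nu)$. Equality holds for all $t$ when $d\nu=L_n\,dP$. ∎

**Proof of Theorem 1.**

*1) The dual program.* For $X$ as in Lemma 3 and $J\subseteq\{1,\dots,n\}$, define $V(X,J)$ as in (3)–(4), with $X$ in place of $A_n$ and with branches at the slots of $J$. Let $m$ be the largest element of $J$, or 0 if $J$ is empty. The branch $\nu_m$ can serve as the branch at any earlier slot, and $B_t\ge0$. Together with (1), this gives
$$V(A_n,J)\le V_{n,m},\qquad V(A_n+W,J)\le V_{n,m}+d^p+\log Ee^W. \tag{6}$$

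The families satisfying the agreement conditions in (4) form a convex set. The entropy constraints are strict when all the laws equal $P$. Hence $V(X,J)$ is the minimum of the dual function $\Psi(r)$, where $r_*$ is the multiplier of $D(\nu)\le d^p$ and $r_t$ is that of $D(\nu_t)\le d^s$. Raising every multiplier by $\eta$ raises $\Psi$ by at most $\eta(d^p+nd^s)$. The infimum over strictly positive multipliers is therefore also $V(X,J)$.

Fix strictly positive multipliers. For $t\in J$, put
$$b_t=r_t\log E[e^{B_t/r_t}\mid\mathcal F_t].$$
Apply Lemma 3 to $X+\sum_{t\in J}b_t$, with weights $w_t=r_t\mathbf 1_{\{t\in J\}}+r_*\mathbf 1_{\{t=n\}}$. Let $\Lambda_t=L_te^{(B_t-b_t)/r_t}$, so that $E[\Lambda_t\mid\mathcal F_t]=L_t$.

Both $b_t$ and $L_t$ are $\mathcal F_t$-measurable. Hence (5) and (1) give, for any family satisfying the agreement conditions,
$$\begin{aligned}E_\nu X+\sum_{t\in J}E_{\nu_t}B_t&=Z_0+r_*E_\nu\log L_n+\sum_{t\in J}r_tE_{\nu_t}\log\Lambda_t\\&\le Z_0+r_*D(\nu)+\sum_{t\in J}r_tD(\nu_t).\end{aligned}$$
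The laws $d\nu=L_n\,dP$ and $d\nu_t=\Lambda_t\,dP$ agree on $\mathcal F_t$ and attain equality. Therefore
$$\Psi(r)=Z_0+r_*d^p+d^s\sum_{t\in J}r_t . \tag{7}$$

*2) Reserves for one window.* For $t\in J$, define the $\mathcal F_t$-measurable **reserve**
$$G_t=b_t+r_t(d^s-\log L_t).$$
Since $e^{(B_t-G_t)/r_t}=e^{-d^s}\Lambda_t$, the Chernoff bound gives
$$\Pr(\bar B_t>\bar G_t)\le e^{-Nd^s}. \tag{8}$$
By (5) and (7),
$$X+\sum_{t\in J}G_t=\Psi(r)+r_*(\log L_n-d^p).$$
If $\Psi(r)\le nc$, a second Chernoff bound therefore gives
$$\Pr\Big(\bar X+\sum_{t\in J}\bar G_t>nC\Big)\le e^{-Nd^p}. \tag{9}$$

*3) The policy.* Let $c>c^*$. Choose $n_0$ with $n_0(c-c^*)>d^p+\log Ee^W$. By (6), $V(X_n,J)<nc$ for all $n\le n_0$ and all $J$. For each such pair, fix positive multipliers with $\Psi(r)\le nc$.

Let $\Gamma_t$ be the smallest of the reserves $\bar G_t$, over all windows of length at most $n_0$ containing $t$ and all their subsets $J$ containing $t$. The policy runs EDF at the offered speed
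$$U_t=\min\{C,\ (C-\Gamma_t)^+\}. \tag{10}$$

A secondary outage requires $\bar B_t>\Gamma_t$ or $\bar B_t>C$. The first event is covered by at most $n_0^22^{n_0}$ events of the form (8). For the second, Lagrange duality gives
$$\beta=\inf_{r>0}\ r\big(d^s+\log Ee^{B_1/r}\big).$$
Since $c>\beta$, the Chernoff bound gives $\Pr(\bar B_t>C)\le e^{-Nd^s}$.

For the primary, consider a window of length $n\le n_0$, and let $J$ be the set of its slots $u$ with $\Gamma_u>0$. Then
$$\sum_uU_u\ \ge\ nC-\sum_{u\in J}\Gamma_u\ \ge\ nC-\sum_{u\in J}\bar G_u ,$$
where the last reserves are those of this window and this $J$. By Lemma 2, an outage in slot $t$ implies the event in (9) for some window ending at $t$ and some $J$. There are fewer than $2^{n_0+1}$ choices. This proves (a).

*4) The converse.* If $c<\beta$, choose $\nu$ with $E_\nu B_1>c$ and $D(\nu)\le d^s$. Mixing with $P$ makes the entropy constraint strict. By (2), the event $\bar B_t>C$ alone then rules out the exponent $d^s$.

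Otherwise $V_{n,m}>nc$ for some $n,m$. Choose a family in (4) whose objective exceeds $nc$, and mix each law with $P$ using the same small weight. The agreement conditions are preserved. We may thus assume that $D(\nu)<d_1<d^p$ and $D(\nu_t)<d_2<d^s$ for suitable $d_1,d_2$.

Suppose $(d^p,d^s)$ is achieved. For large $N$, we have $P^p\le e^{-Nd_1}$ and $P^s\le e^{-Nd_2}$. Averaging over windows of length $n$ yields one in which every slot has outage probabilities at most $3ne^{-Nd_1}$ and $3ne^{-Nd_2}$. Shift the laws to this window and label its slots $1,\dots,n$.

By (2), the probability of a secondary outage in slot $t\le m$ tends to zero under $\nu_t^{\otimes N}$. The law of large numbers then shows that, for every $\eta>0$,
$$S_t\le N(c-E_{\nu_t}B_t+\eta)$$
with $\nu_t^{\otimes N}$-probability tending to one. This event depends only on $\mathcal F_t^{\otimes N}$ and the policy's randomness. It therefore has the same probability under $\nu^{\otimes N}$.

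In the remaining slots, $S_t\le Nc$. Summing and taking $\eta$ small gives $\sum_{t=1}^nS_t<\bar A_n$ with $\nu^{\otimes N}$-probability tending to one, which forces a primary outage in the window. By (2), the probability of such an outage tends to zero under $\nu^{\otimes N}$. This contradiction proves (b). ∎

The policy has a simple interpretation. The primary keeps a reserve for the secondary and releases it as the likelihood ratios $L_t$ accumulate evidence of a rare burst. If $C$ and all loads are integers, rounding $U_t$ up preserves both bounds, so the theorem also holds for indivisible unit requests.

## IV. Poisson Users: The Price of Good Citizenship

We now take the two-user traffic of [1]. All primary requests have look-ahead $T$. The primary and secondary arrivals are independent i.i.d. Poisson sequences. The primary knows its own announcements up to slot $t$. It may also know the secondary loads before slot $t$, but it does not know $B_t$.

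### A. Linear Scaling

Let the rates per flow be $\lambda,\mu>0$, with $\lambda+\mu<c$. Define
$$I_p(x)=x\log\frac x\lambda-x+\lambda,\qquad I_s(y)=y\log\frac y\mu-y+\mu .$$
Then (3) becomes the finite convex program
$$V_{n,m}=\max\Big\{\sum_{t=1}^{n-T}x_t+\sum_{t=1}^my_t:\ e_n\le d^p,\ \ e_t+I_s(y_t)\le d^s\ \ (t\le m)\Big\}, \tag{11}$$
where $x_t,y_t\ge0$ and $e_t=\sum_{u\le\min(t,n-T)}I_p(x_u)$.

To see this, put $x_t=E_\nu Q_t$ and $y_t=E_{\nu_t}B_t$. Applying (1) to linear functions of the arrivals gives the constraints in (11). Conversely, let $\nu$ change the primary rates to $x_1,\dots,x_{n-T}$. Let $\nu_t$ make these changes only up to slot $t$, and change the rate of $B_t$ to $y_t$. These product laws realize any feasible point.

If the primary transmitted at the constant rate $N\lambda$, the secondary diversity would be
$$d_\infty=I_s(c-\lambda).$$
We measure the secondary's **loss** against this benchmark:
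$$\varepsilon(T,d^p)=d_\infty-\sup\big(\{0\}\cup\{d^s:(d^p,d^s)\text{ is achievable}\}\big).$$

For $s>\lambda$, let $\theta(s)>0$ solve $\lambda(e^\theta-1)=s\theta$. This function is increasing. Put
$$\theta_p=\theta(c),\qquad \theta_s=I_s'(c-\lambda)=\log\frac{c-\lambda}\mu .$$
Fenchel's inequality and a Taylor expansion give
$$x-s\le\frac{I_p(x)}{\theta(s)},\qquad \frac1{\theta(\lambda+u)}=\frac\lambda{2u}+O(1)\quad(0<u\le c-\lambda). \tag{12}$$
For $s=c$, the first relation is an equality at $x^*=\lambda e^{\theta_p}>c$. Applied to the constraints with $m=0$, these facts show that a primary which ignores the secondary has optimal diversity $\theta_pcT+O(1)$. Hence $\theta_pcT-d^p$ is, up to a constant, the diversity that a good citizen gives up.

**Theorem 4.** *Fix $\lambda,\mu,c$ as above. There are positive constants $M_1,M_2,T_0$ such that, for all $T\ge T_0$ and $1\le d^p\le\theta_pcT$,*
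$$M_1\Phi\le\varepsilon(T,d^p)\le M_2\Phi,$$
*where*
$$\Phi=\frac1Te^{-2T/\theta_s}+\exp\Big(-\frac{2(\theta_pcT-d^p)}{\lambda\theta_s\theta_p}\Big).$$

**Proof.** Let $\kappa=\lambda\theta_s/2$, so that
$$\Phi=T^{-1}e^{-\lambda T/\kappa}+e^{-(cT-d^p/\theta_p)/\kappa}.$$
All implied constants depend only on $\lambda,\mu,c$.

*1) Upper bound on the loss.* Put $\epsilon=M\Phi$ for a large constant $M$, and $d^s=d_\infty-2\epsilon$. We may assume that $d^s>0$, since otherwise the bound is trivial. Choose $c'\in(c-\epsilon/\theta_s,c)$ so close to $c$ that
$$c'T-d^p/\theta(c')\ge cT-d^p/\theta_p-1 .$$
We have $\beta<c-\lambda$. By Theorem 1, it suffices to prove that $V_{n,m}\le nc'$ for all $n,m$.

Take a feasible point of (11). Let $s_t=c'-y_t$ for $t\le m$, and $s_t=c'$ for $t>m$. We must show that
$$\sum_{t\le n-T}x_t\le\sum_{t\le n}s_t. \tag{13}$$
The tangent bound $I_s(y)\ge d_\infty+\theta_s(y-c+\lambda)$ gives
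$$s_t\ge\lambda+(\epsilon+e_t)/\theta_s\qquad(t\le m). \tag{14}$$
This settles the case $n\le T$.

For $n>T$, put $h=\min(m,n-T)$ and $z=\epsilon+e_h$. Then $z\le d_\infty<\theta_s(c-\lambda)$. By (12), (14) and the monotonicity of $\theta(\cdot)$,
$$\sum_{t\le h}(x_t-s_t)\le\int_\epsilon^z\frac{dv}{\theta(\lambda+v/\theta_s)}=\kappa\log\frac z\epsilon+O(1).$$

Suppose first that $m\ge n-T$. Each of the last $T$ slots has $s_t\ge\lambda+z/\theta_s$. For $t\le m$ this is (14), and for $t>m$ it follows from $z\le d_\infty-\epsilon$ and the choice of $c'$. The quantity $\kappa\log(Tz)-Tz/\theta_s$ is bounded above. Hence (13) holds as soon as
$$\kappa\log\frac1{T\epsilon}+O(1)\le\lambda T .$$

Suppose next that $m<n-T$. By (12), the slots $m<t\le n-T$ add at most $d^p/\theta(c')$ to the sum of $x_t-s_t$. The last $T$ slots supply $c'T$. Hence (13) holds as soon as
$$\kappa\log\frac1\epsilon+\frac{d^p}{\theta_p}+O(1)\le cT .$$
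Both conditions hold when $M$ is large enough.

*2) Lower bound on the loss.* Take $T_0$ so large that $\kappa\theta_s/(T_0-1)\le\min(1,d_\infty/2)$. Suppose $(d^p,d_\infty-\epsilon)$ is achievable, with $0<\epsilon\le\min(1/T_0,d_\infty/4)$. Theorem 1 gives $V_{n,m}\le nc$ for all $n,m$.

Let $k_0=\lfloor1/\epsilon\rfloor$ and $T_0\le k_1\le k_0$. We build a slowly rising burst of $h=k_0-k_1+1$ slots, whose rates are
$$x=\lambda+2\kappa/k\qquad\text{for }k=k_0,k_0-1,\dots,k_1\text{ in turn}.$$
Since $I_p(\lambda+u)\le u^2/(2\lambda)$, the slot $t$ with index $k$ has $e_t\le\kappa\theta_s/(k-1)$. Choose $y_t>\mu$ with $I_s(y_t)=d_\infty-\epsilon-e_t$. Expanding the inverse of $I_s$ at $d_\infty$ gives
$$c-y_t\le\lambda+\kappa/k+O(\epsilon+k^{-2}).$$
Since $h\epsilon\le1$, summation yields
$$\sum_{t\le h}(x_t+y_t-c)\ge\kappa\log\frac1{\epsilon k_1}-O(1),\qquad e_h\le1. \tag{15}$$

We finish the burst in two ways. First, if $\epsilon\le1/T$, take $k_1=T$ and $m=n=h+T$. Use $y_t=y_h$ in the last $T$ slots, so that $c-y_t\le\lambda+O(1/T)$ there. Then $V_{n,m}\le nc$ implies
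$$\kappa\log\frac1{\epsilon T}\le\lambda T+O(1).$$
This inequality is trivial if $\epsilon>1/T$.

Second, take $k_1=T_0$ and $m=h$. Append $\lfloor(d^p-1)/I_p(x^*)\rfloor$ slots of rate $x^*$, followed by $T$ further slots. Each slot of rate $x^*$ contributes $x^*-c=I_p(x^*)/\theta_p$. Thus $V_{n,m}\le nc$ implies
$$\kappa\log\frac1\epsilon+\frac{d^p}{\theta_p}\le cT+O(1).$$

The last two displays bound $\epsilon$ below by a constant multiple of $\Phi$. Achievability is preserved when $d^s$ decreases, and $\Phi\le2$. The lower bound on $\varepsilon(T,d^p)$ follows. ∎

We draw two consequences.

1. **The cost of good citizenship is logarithmic.** The selfish diversity is of order $T$. Giving up an amount of order $\log(1/\epsilon)$ reduces the secondary's loss to $\epsilon$, down to the floor of order $T^{-1}e^{-2T/\theta_s}$. At $d^p=\theta_pcT$ the loss stays bounded away from zero. This quantifies the marginal cost observed in [1].

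2. **Simple policies fall exponentially short.** Spreading every batch evenly over its $T+1$ slots gives secondary diversity at most $(T+1)I_p(\lambda+u)+I_s(c-\lambda-u)$ for small $u>0$. Taking $u$ to be a small multiple of $1/T$ shows a loss of order at least $1/T$. A fixed cap $Ns$ on the primary, the linear analogue of SP2, needs $s-\lambda$ bounded away from zero if $d^p$ is proportional to $T$. A single batch with rate between $\lambda$ and $s$ then causes a loss bounded away from zero.

### B. Polynomial Scaling

The scaling of [1] admits a direct solution. Let the aggregate rates be $C^{\gamma^p}$ and $C^{\gamma^s}$, with $0\le\gamma^p,\gamma^s<1$, and normalize the exponents by $C\log C$. Put $g_p=1-\gamma^p$ and $g_s=1-\gamma^s$.

**Theorem 5.** *Under this scaling, and with the information described at the start of this section, a positive pair $(d^p,d^s)$ is achievable if and only if*
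$$s:=\frac{d^p}{(T+1)g_p}\le1\qquad\text{and}\qquad d^s\le\min\{g_s,\ d^p+(1-s)g_s\}.$$

**Proof.** A Poisson variable with mean a fixed multiple of $C^\gamma$ is at least $zC$ with probability $\exp(-(1-\gamma)zC\log C+O(C))$, uniformly for bounded $z\ge0$.

For achievability, serve a fraction $1/(T+1)$ of each of the last $T+1$ batches. If these shares sum to more than $sC$, scale them down to a total of $sC$. A deadline is missed only if this happened in one of the last $T+1$ slots, an event with exponent $(T+1)sg_p=d^p$. A union bound over the size of the secondary load shows that the secondary exponent is at least
$$\min_{0\le z\le s}\{(T+1)g_pz+g_s(1-z)\}.$$
The minimum is attained at an endpoint and equals the stated bound.

For the converse, $d^s\le g_s$ because the secondary load may exceed $C$ by itself. Fix $0<s'<s$. A batch exceeds $(T+1)s'C$ with a probability $\pi$ whose exponent is $(T+1)g_ps'<d^p$. Completing such a batch requires $S_t>s'C$ in one of its $T+1$ slots. For large $C$, the time-averaged probability of $S_t>s'C$ is therefore at least $\pi/(2(T+1))$. This forces $s'<1$. The current secondary load is independent of $S_t$, so
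$$d^s\le(T+1)g_ps'+g_s(1-s').$$
Let $s'\uparrow s$. ∎

At full primary diversity, the best secondary diversity is $\min\{g_s,(T+1)g_p\}$. (In particular, the second case of bound (28) in the arXiv version of [2], namely $g_s/2$ for $T=1$, can hold only when $g_s\le4g_p$.)

## V. Many Good Citizens: The Effective Bandwidth of Predictable Traffic

We now ask how much bandwidth a predictive network consumes when it is one of many in a band. We return to the general flows of Section II, and remove the secondary and the limit on $S_t$. A policy is **lossless** if it meets every deadline almost surely.

Serving all work as soon as it is announced has the classical effective bandwidth $\alpha_0(\theta)=\theta^{-1}\log Ee^{\theta Q_0}$ per flow. For $\theta>0$, define
$$\alpha(\theta)=\sup_{n\ge1}\ \frac1n\max_\nu\Big\{E_\nu A_n-\frac1\theta\sum_{t=1}^nD_t(\nu)\Big\}. \tag{16}$$
Lemma 3 computes the inner maximum. By (1), $0\le\alpha\le\alpha_0$. The function $\alpha$ is convex in $1/\theta$, and hence continuous.

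**Theorem 6.** *(a) For every $\theta>0$,*
$$\lim_{N\to\infty}\ \inf_{\text{lossless}}\ \sup_t\ \frac1{N\theta}\log Ee^{\theta S_t}=\alpha(\theta).$$

*(b) If all requests have look-ahead $T$, the batches $Q_t$ are i.i.d., and $\mathcal F_t$ is generated by the batches up to $t$, then*
$$\alpha(\theta)=\sup_{n>T}\ \frac1n\sum_{k=T+1}^n\alpha_0(\theta/k). \tag{17}$$

*(c) Let $K$ independent networks, each with $N$ copies of the flow, run lossless policies. Each observes only its own flows, but they may share a clock and randomness. An overflow occurs when their total service in a slot exceeds $KNc$. For $d>0$, put*
$$c^\circ(d)=\inf_{\theta>0}\{\alpha(\theta)+d/\theta\}.$$
*If $c>c^\circ(d)$, then for all large $N$ there is a policy which, used by every network, has overflow probability at most $e^{-KNd}$ in every slot and for every $K$. If $c<c^\circ(d)$, then for every $N$ and all large $K$, every choice of policies has time-averaged overflow probability greater than $e^{-KNd}$.*

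**Proof.** (a) A lossless policy has $\sum_{t=1}^nS_t\ge\bar A_n$. By (1),
$$\log Ee^{\theta S_t}\ge\theta E_{\nu^{\otimes N}}S_t-ND_t(\nu).$$
Summing over $t\le n$ gives the lower bound for every $N$.

For the upper bound, fix $\eta>0$ and apply Lemma 3 to each $X_n$, $n\le n_0$, with all weights equal to $1/\theta$. For $n<n_0$, we have $Z_0/n\le\alpha(\theta)$. For $n=n_0$, inequality (1) and the monotonicity of $D_t$ give
$$E_\nu W\le\log Ee^W+\frac1{n_0}\sum_{t=1}^{n_0}D_t(\nu).$$
Therefore $Z_0/n_0\le\alpha(\theta')+n_0^{-1}\log Ee^W$, where $1/\theta'=1/\theta-1/n_0$. This is at most $\alpha(\theta)+\eta$ for large $n_0$.

Each window proposes the per-flow speeds
$$u_t=Z_0/n+\theta^{-1}\log L_t .$$
By (5), they sum to $X_n$. They also satisfy $Ee^{\theta\bar u_t}=e^{N\theta Z_0/n}$. Run EDF at the largest of zero and the proposals $\bar u_t$ of all windows of length at most $n_0$ that contain $t$. This policy is lossless by Lemma 2, and
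$$Ee^{\theta S_t}\le(1+n_0^2)\,e^{N\theta(\alpha(\theta)+\eta)} .$$

(b) Here $A_n=Q_1+\dots+Q_{n-T}$ and $R_t=(n-t+1)/\theta$. By independence, the recursion of Lemma 3 replaces $Q_t$ by $\alpha_0(\theta/(n-t+1))$. Substituting $k=n-t+1$ gives (17).

(c) The first assertion follows from (a) and the Chernoff bound.

For the second, consider the convex hull of all points
$$\Big(\frac1n\sum_{t=1}^nD_t(\nu),\ \frac1nE_\nu A_n\Big).$$
By Lagrange duality and (16), $c^\circ(d)$ is the supremum of the second coordinate over points of this hull whose first coordinate is at most $d$. If $c<c^\circ(d)$, there are thus finitely many pairs $(n_i,\nu^i)$ and probability weights $\pi_i$ with
$$\delta:=\sum_i\frac{\pi_i}{n_i}\sum_{t=1}^{n_i}D_t(\nu^i)<d,\qquad \sum_i\frac{\pi_i}{n_i}E_{\nu^i}A_{n_i}>c .$$
The first inequality is made strict by mixing with a point given by $\nu=P$.

We place different networks at **different stages of their bursts**. Define a law $\hat\nu_t$ for the history of one network up to slot $t$ as follows. Draw $i$ from $\pi$, and draw $j$ uniformly from $\{1,\dots,n_i\}$. Use $(\nu^i)^{\otimes N}$, shifted so that slot $j$ of its window falls on $t$, and restricted to $\mathcal F_t^{\otimes N}$. By convexity, the relative entropy of $\hat\nu_t$ is at most $N\delta$.

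For any $M>0$, a lossless policy satisfies $\sum_t\min(S_t,M)\ge\min(\bar A_n,M)$ on every window. Average over $t$ and regroup the terms by the first slot of the window. The lower limit of the time average of $E_{\hat\nu_t}\min(S_t,M)$ is then at least
$$\sum_i\frac{\pi_i}{n_i}E_{(\nu^i)^{\otimes N}}\min(\bar A_{n_i},M).$$
This exceeds $Nc+\eta$ for some $M,\eta>0$ that depend neither on the policy nor on $K$.

Now give the $K$ networks independent histories with law $\hat\nu_t$. The mean of their truncated speeds lies in $[0,M]$, and its time-averaged expectation exceeds $Nc+\eta$. The time-averaged overflow probability under these laws is therefore at least $\eta/M$.

Apply (2) to the $K$ copies. Its error term is uniform in $t$ by stationarity. For every $\eta'>0$, the true time-averaged overflow probability is at least
$$e^{-K(N\delta+\eta')}\big(\eta/M-o(1)\big).$$
Taking $\eta'<N(d-\delta)$ completes the proof. ∎

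For Poisson batches, $\alpha_0(\theta/k)=\lambda(1+\theta/(2k)+O(k^{-2}))$. With $n_*=Te^{2T/\theta}$, the $n$th term of (17) equals
$$\lambda+\frac{\lambda\theta}{2n}\Big(\log\frac n{n_*}+O(1/T)\Big).$$
Maximizing over $n$ gives, for fixed $\theta$ and $T\to\infty$,
$$\alpha(\theta)-\lambda\sim\frac{\lambda\theta}{2eT}\,e^{-2T/\theta}.$$
Even spreading has effective bandwidth $\alpha_0(\theta/(T+1))$, whose excess over $\lambda$ is asymptotic to $\lambda\theta/(2T)$.

The difference is already large with one slot of prediction. For Poisson batches with $\theta=1$, the formulas give the following values.

| Service | Effective bandwidth divided by $\lambda$ |
|---|---|
| No prediction | 1.718 |
| $T=1$, even spreading | 1.297 |
| $T=1$, optimal (attained at $n=24$ in (17)) | 1.021 |

## VI. Conclusions

We have determined the capacity threshold for a predictive primary and an urgent secondary, for many independent stationary flows with bounded look-ahead and finite exponential moments. For Poisson traffic with long look-ahead, the primary can come exponentially close to being as harmless as a constant-rate source while keeping a diversity proportional to $T$. When many large networks share a band without exchanging traffic information, the bandwidth that each one needs is determined by (16), which has the closed form (17) for i.i.d. batches.

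Several questions remain. Theorem 1 does not decide the boundary case $c=c^*$. Its policy uses known statistics and a number of reserves that can be exponential in $n_0$, so a simpler implementation would be valuable. We have also treated all announced work as mandatory. Allowing a good citizen to decline doubtful predictions adds a decision that our formulas do not cover.
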